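# How Far Adam's Magnitude Lag Can Be Cancelled

Claude

*Autonomous unpublished manuscript*

## Abstract

Tying $\beta_1=\beta_2$ removes Adam's first-order response to a drifting gradient magnitude, provided the gradient keeps its sign. How much more could be gained by redesigning the memories and the normalization? Suppose that the momentum uses $n$ exponential moving averages to average an effective number $T$ of noisy gradients, whose log-scale moves by at most $\Lambda$ per step. For $T/n$ large and $\Lambda T$ small, we prove that the least achievable worst-case response is
$$
\Theta\!\left(\frac{\Lambda T}{n^2}+(\Lambda T)^2\right).
$$
The lower bound holds for every normalization that preserves the sign of the momentum, however much state it keeps. A tied Adam update with an explicit memory attains it. Positive mixtures of moving averages never reduce the first-order term, and weights that decrease with age gain only a factor $n$. Without noise, no pair of memories cancels the second-order term, and its coefficient can be lowered by a factor tending to $125/36$ and no more.

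## 1 Introduction

Adam (Kingma and Ba, 2015) divides an exponential moving average (EMA) of gradients by the square root of an EMA of their squares. A constant rescaling of the gradients cancels in this ratio. A rescaling that changes over time does not, because old and new gradients enter on different scales.

Fernández-Hernández et al. (2026a) isolated the leading effect. While a coordinate keeps its sign, the update contains a *magnitude lag*, equal to the drift of $\log|g|$ times the difference of the two memory times. This term vanishes exactly when $\beta_1=\beta_2$. Their result leaves a higher-order remainder, and it does not cover the sign changes produced by minibatch noise. Optimizers now often carry several momentum buffers, so one may hope that a richer memory would remove both limitations.

We determine how far this can go. The obstruction lies in the momentum itself. An average with weights $a_j$ accumulates signal with weights $a_j$ and noise variance with weights $a_j^2$. These are two further memories, and no denominator can tie them. They agree only when all nonzero weights are equal, a shape that a few EMAs cannot reproduce.

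The paper contributes the following results.

- **A sharp law for finite memory.** With $n$ buffers, the optimal sensitivity has order $\Lambda T/n^2+(\Lambda T)^2$. This law governs both the probability that the update has the correct sign and its mean-square size. Extending the tied cancellation to noisy gradients therefore takes on the order of $(\Lambda T)^{-1/2}$ buffers.
- **A hierarchy of memory shapes.** The least lag is exactly $(T^2-1)/(4T)$ for positive mixtures of EMAs, $\Theta(T/n)$ for nonincreasing weights, and $\Theta(T/n^2)$ in general.
- **An order barrier without noise.** In the sign-stable setting, tied Adam already has the best possible order. We find the best possible constant as $T\to\infty$.

## 2 Related Work

Orvieto and Gower (2025) found that tied Adam remains competitive in language modeling, and interpreted it as an online estimator of mean and variance. Zhou et al. (2026) describe its update for independent Gaussian gradients of constant scale. Cattaneo and Shigida (2026) show, through implicit bias, that noise changes the preferred relation between the betas. The closest work is Fernández-Hernández et al. (2026a), from which we take the notions of logarithmic drift and magnitude lag. The same authors (2026b) choose the shared beta by balancing noise against delay. All of these keep one EMA per moment. We optimize over the memory and the normalization together, a problem for which we know of no earlier lower bound.

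Richer momentum filters appear in aggregated momentum (Lucas et al., 2019), Lion (Chen et al., 2023) and AdEMAMix (Pagliardini et al., 2025). Graldi et al. (2026) express the update power and correlations of a general filter through its weights, for inputs of constant power. We measure noise reduction by the same sum of squared weights, whose reciprocal is the effective sample size of Kish (1965). Our question is how stable that quantity can be when the input scale drifts.

The proofs draw on approximation theory. Borwein and Erdélyi (1996) bounded the derivative of a real exponential sum in terms of its number of terms. We need a version that uses only values at integers, and prove one through an interpolation formula in the spirit of M. Riesz. Our construction starts from a Jackson-type kernel; see DeVore and Lorentz (1993) for both devices. The constant $9/125$ below comes from the extremal problem of Hodges and Lehmann (1956) and Epanechnikov (1969).

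## 3 Memory Shape and Magnitude Lag

This section defines the sensitivity of a general memory, treats sign-stable gradients, and then states the main theorem. Proofs are in the appendices. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Memories and Drifting Magnitudes

Fix one coordinate and one step $k$, and index the past by age $j\ge0$. We use an infinite history, which removes initialization effects. The gradients are
$$
g_{k-j}=e^{u_j}X_j ,
$$
where the $X_j$ are independent and identically distributed. The log-scale $u$ is deterministic and belongs to
$$
\mathcal U_\Lambda=\{u\text{ bounded}:\ |u_{j+1}-u_j|\le\Lambda\text{ for all }j\}.
$$
Thus $\Lambda$ bounds the logarithmic drift. The choice $X_j\equiv1$ gives the sign-stable setting.

A *kernel* is an absolutely summable real sequence $a$ with $\sum_j a_j=1$. Its momentum and *effective size* are
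$$
m_k=\sum_j a_jg_{k-j},\qquad T=\Big(\sum_j a_j^2\Big)^{-1}.
$$
For an EMA, $a_j=(1-\beta)\beta^j$ and $T=(1+\beta)/(1-\beta)$. We compare kernels at equal $T$, that is, at equal noise reduction.

An *$n$-buffer kernel* is one produced by a recursion
$$
\mathbf s_k=\mathbf A\mathbf s_{k-1}+\mathbf b\,g_k,\qquad m_k=\mathbf c^{\mathsf T}\mathbf s_k+d_0\,g_k,
$$
where $\mathbf s_k\in\mathbb R^n$ and all eigenvalues of $\mathbf A$ lie in $[0,1)$. This covers any $n$ EMAs, in series or in parallel, combined with the current gradient using weights of either sign.

For a probability vector $b$, define
$$
Q_{a,b}(u)=\frac{\big(\sum_j a_je^{u_j}\big)^2}{\sum_j b_je^{2u_j}},\qquad
\Delta_{a,b}(\Lambda)=\sup_{u\in\mathcal U_\Lambda}|Q_{a,b}(u)-1| .
$$
Adding a constant to $u$ does not change $Q_{a,b}$, and $Q_{a,b}(0)=1$.

### 3.2 The Sign-Stable Barrier

Let $v_k=\sum_j b_jg_{k-j}^2$ and $R_k=m_k/\sqrt{v_k}$. When $X_j\equiv1$, we have $R_k^2=Q_{a,b}(u)$. Hence $\Delta_{a,b}$ measures how far the size of this update departs from that of a pure sign.

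**Proposition 3.1.** *Let $a$ be any kernel with $T\ge2$, and let $b$ be any probability vector.*

1. *If $0<\Lambda T\le1$, then $\Delta_{a,b}(\Lambda)\ge(\Lambda T)^2/(144\pi^2)$.*
2. *If $a\ne b$, then $\liminf_{\Lambda\to0}\Delta_{a,b}(\Lambda)/\Lambda>0$. If $a=b$, then*
$$
\liminf_{\Lambda\to0}\frac{\Delta_{a,a}(\Lambda)}{\Lambda^2}\ge\frac{9T^2}{125}-\frac1{12}.
$$
*For $a_j\propto j(M-j)_+$, the limit is $(9/125+o(1))T^2$ as $M\to\infty$. For tied Adam it is $(T^2-1)/4$.*

Tying is therefore necessary among all linear memories, and no choice of memories cancels a further order. The most that can be gained is a factor tending to $125/36\approx3.47$.

### 3.3 The Mismatch Inside the Momentum

Now let $X_j$ have mean $\mu$ and variance one. Define the *noise kernel*
$$
p_j=Ta_j^2 ,
$$
which is a probability vector. Then
$$
\frac{(\mathbb E\,m_k)^2}{\operatorname{Var}m_k}=\mu^2\,T\,Q_{a,p}(u).
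$$
The signal-to-noise ratio of the momentum thus responds to drift exactly like a squared sign-stable update with memories $a$ and $p$. Here the second memory is dictated by the first. Our main result measures the resulting sensitivity.

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $T\ge Cn$ and $0<\Lambda T\le c$, and set*
$$
\mathcal E=\frac{\Lambda T}{n^2}+(\Lambda T)^2 .
$$

1. *Every $n$-buffer kernel of effective size $T$ satisfies $\Delta_{a,p}(\Lambda)\ge c\,\mathcal E$.*
2. *There is a nonnegative $n$-buffer kernel $a^\star$ of effective size $T$, independent of $\Lambda$, with noise kernel $p^\star$, such that*
$$
\Delta_{a^\star,p^\star}(\Lambda)\le C\mathcal E,\qquad
\Delta_{a^\star,a^\star}(\Lambda)\le C(\Lambda T)^2 .
$$

Within this range, the second-order floor is reached precisely when $n$ is at least of order $(\Lambda T)^{-1/2}$. By Proposition 3.1, no kernel goes below that floor, even with unlimited memory.

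**Which shapes reduce the lag.** For bounded $\varphi$,
$$
Q_{a,p}(\Lambda\varphi)=1+2\Lambda\sum_j(a_j-p_j)\varphi_j+O(\Lambda^2).
$$
The counterpart of the difference between Adam's memory times is therefore the *lag*
$$
\ell(a)=\sup_{\varphi\in\mathcal U_1}\Big|\sum_j(a_j-p_j)\varphi_j\Big| .
$$

**Theorem 3.3.** *At effective size $T$, the infimum of $\ell(a)$ is as follows.*

| Class of kernels | Range | Least lag |
|---|---|---|
| Convex combinations of any number of EMAs with coefficients in $[0,1)$ | $T\ge1$ | $(T^2-1)/(4T)$ |
| Nonincreasing $n$-buffer kernels | $T\ge Cn$ | $\Theta(T/n)$ |
| All $n$-buffer kernels | $T\ge Cn$ | $\Theta(T/n^2)$ |
| All kernels | $T\in\mathbb N$ | $0$ |

*The first value is attained only by a single EMA. The last is attained only by uniform weights on $T$ ages, such as a sliding window.*

With constant coefficients, the first row contains the momentum of Adam, AdEMAMix and aggregated momentum, and that of Lion when $\beta_1\le\beta_2$. None of them has less lag than plain Adam, which retains about half a memory time. The middle rows show that, for large $n$, an optimal kernel must weight some older gradient more than a newer one.

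## 4 Observable Signatures of the Barrier

Theorem 3.2 concerns only the momentum. We now show that normalization cannot hide its effect on the direction or the size of the update. We assume the hypotheses of that theorem, and write
$$
R_k^\star=\frac{\sum_j a_j^\star g_{k-j}}{\sqrt{\sum_j a_j^\star g_{k-j}^2}}
$$
for the tied update with $n$ buffers per moment. The Cauchy–Schwarz inequality gives $|R_k^\star|\le1$, as for tied Adam.

### 4.1 Update Direction

**Corollary 4.1.** *Let $X_j\sim\mathcal N(\mu,1)$. Let $R_k$ be any update that has the same sign as an $n$-buffer momentum of effective size $T$. Then*
$$
\sup_{\mu>0}\ \sup_{u\in\mathcal U_\Lambda}\big|\mathbb P_u(R_k>0)-\mathbb P_0(R_k>0)\big|\ge c\,\mathcal E .
$$
*For $R_k^\star$, the same quantity is at most $C\mathcal E$.*

The size of $R_k$ may depend on the whole history in any way. The bound thus covers every $\beta_2$, every second-moment estimator, clipping of the update, and taking its sign.

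### 4.2 Update Size

**Corollary 4.2.** *Let $X_j\in\{-1,1\}$ have mean $\mu$. Let $R_k=m_k/D$, where $m_k$ is an $n$-buffer momentum of effective size $T$ and $D$ is any positive function of $(|g_{k-j}|)_{j\ge0}$. Then*
$$
\sup_{0\le\mu\le1}\ \sup_{u\in\mathcal U_\Lambda}\left|\frac{\mathbb E_uR_k^2}{\mathbb E_0R_k^2}-1\right|\ge c\,\mathcal E .
$$
*For $R_k^\star$, the same quantity is at most $C\mathcal E$.*

This family runs from fair random signs at $\mu=0$ to sign-stable gradients at $\mu=1$. A single tied update is optimal, up to constants, for both observables.

## 5 Conclusions

The cancellation at $\beta_1=\beta_2$ has the best order available on sign-stable gradients. Under noise, a first-order response returns through the mismatch between the momentum weights and their squares. No normalization removes it, and $n$ EMA buffers reduce it by a factor of order $n^2$ at best. Tying remains optimal once the shared memory has the right shape.

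## Future Work

The lower bounds concern a fixed linear average of raw gradients, followed by a normalization. Rules that normalize first are not covered. For example, an average of gradient signs is exactly invariant, at the price of discarding all magnitudes. Restarts and time-varying coefficients are also excluded. The term $\Lambda T/n^2$ needs the restriction on the eigenvalues of $\mathbf A$, as Remark B.2 shows, and the optimal rate for oscillating buffers is open.

Our gradients follow a prescribed law, and we study the update at one step. We make no claim about training loss and report no experiments. The constants in Theorem 3.2 are far from optimized, so the best kernels for two or three buffers remain to be computed.

## Appendix A Technical Details for the Lower Bounds

We first reduce the lower bounds to a choice of test sequence. We then limit how quickly an $n$-buffer kernel can vary, and use this to locate an interval of ages on which $a$ and $p$ disagree.

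### A.1 Two-Sided Tests

**Lemma A.1.** *Suppose that $|\psi_j|\le1/2$ and $|\psi_{j+1}-\psi_j|\le\Lambda/2$ for all $j$. Put $x=\sum a_j\psi_j$, $y=\sum b_j\psi_j$ and $z=\sum b_j\psi_j^2$. Then*
$$
\Delta_{a,b}(\Lambda)\ge\tfrac49\big(2|x-y|+|x^2-z|\big).
$$

*Proof.* Both sequences $u^\pm=\log(1\pm\psi)$ lie in $\mathcal U_\Lambda$, and
$$
Q_{a,b}(u^\pm)-1=\frac{\pm2(x-y)+x^2-z}{\sum_j b_j(1\pm\psi_j)^2}.
$$
The denominator is at most $9/4$. Choose the sign for which the two parts of the numerator reinforce each other. ∎

**Proof of Proposition 3.1.**

*Step 1: finite drift.* Let $\hat a(\omega)=\sum_j a_je^{\mathrm i j\omega}$. Parseval's identity gives $\int_0^\pi|\hat a|^2=\pi/T$, so $|\hat a(\omega)|^2\le1/2$ for some $\omega\in[0,2\pi/T]$.

Set $\alpha=\Lambda T/(4\pi)$. Lemma A.1 applies to both $\alpha\cos(j\omega)$ and $\alpha\sin(j\omega)$. The two values of $z-x^2$ add up to $\alpha^2(1-|\hat a(\omega)|^2)\ge\alpha^2/2$. One of them is at least $\alpha^2/4$, so $\Delta_{a,b}(\Lambda)\ge\alpha^2/9$.

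*Step 2: small drift.* If $a_i\ne b_i$, then $u=\Lambda\mathbf 1_{\{i\}}$ gives $Q_{a,b}(u)=1+2(a_i-b_i)\Lambda+O(\Lambda^2)$.

If $a=b$, let $J,J'$ be independent ages with law $a$. For bounded $\varphi$,
$$
Q_{a,a}(\Lambda\varphi)=1-\tfrac12\Lambda^2\,\mathbb E(\varphi_J-\varphi_{J'})^2+O(\Lambda^3).
$$
Taking $\varphi_j=\min(j,M)$ and letting $M\to\infty$ shows that the lower limit is at least $\sigma^2=\frac12\mathbb E(J-J')^2$.

If $a$ decays exponentially, the expansion is uniform over $\varphi\in\mathcal U_1$. Since $|\varphi_J-\varphi_{J'}|\le|J-J'|$, the limit then equals $\sigma^2$. An EMA has $\sigma^2=\beta/(1-\beta)^2=(T^2-1)/4$. The parabolic weights have $\sigma^2\sim M^2/20$ and $T\sim5M/6$.

*Step 3: the least variance.* We may assume $\sigma<\infty$. Add an independent uniform variable on $[0,1]$ to $J$, center the sum, and call its density $h$. Its variance is $s^2=\sigma^2+1/12$, and $\int h^2=1/T$. By Cauchy–Schwarz,
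$$
16s^4\le\Big(\int h(t)(5s^2-t^2)_+\,dt\Big)^2\le\frac{16}{15T}(5s^2)^{5/2}.
$$
This rearranges to $s^2\ge9T^2/125$. ∎

### A.2 A Discrete Bernstein Inequality

Let $S$ be the shift $(Sf)_j=f_{j+1}$. An $n$-buffer kernel satisfies $a_j=\mathbf c^{\mathsf T}\mathbf A^j\mathbf b$ for $j\ge1$. By the Cayley–Hamilton theorem, its tail $(a_j)_{j\ge n}$ is annihilated by $\prod_{l=1}^n(S-\beta_l)$ for some $\beta_l\in(0,1)$. Zero eigenvalues do not affect this tail, so they may be replaced by $1/2$.

**Lemma A.2.** *Let $(f_i)_{i\ge n}$ be annihilated by $\prod_{l=1}^n(S-\beta_l)$, with all $\beta_l>0$. If $d\ge1$ and $j-d\ge n$, then*
$$
|f_{j+1}-f_j|\le\frac{10n}{d}\max_{|i-j|\le d}|f_i| .
$$

*Proof.* The claim is trivial for $d<3n$. Otherwise let $h=2r+1$ be the largest odd integer not exceeding $d/n$. Then $h\ge3$ and $h\ge d/(3n)$.

By perturbing the roots while keeping the first $n$ values of $f$, we may assume that the roots are distinct. Then $f_i$ is a linear combination of the $\beta_l^i$.

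Put $z_l=\beta_l^h$ and $\alpha=1/(2h)$. For a Laurent polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. We will find $P(z)=\sum_{s=1-n}^{n}\gamma_sz^s$ such that
$$
P(z_l)=z_l^{1/2+\alpha}-z_l^{1/2-\alpha}=\beta_l^{r+1}-\beta_l^r\quad\text{for all }l,
\qquad \|P\|\le\pi/h. \tag{1}
$$
It follows that $f_{j+1}-f_j=\sum_s\gamma_sf_{j-r+sh}$. All these indices are within $nh\le d$ of $j$, and $\pi/h\le10n/d$, which proves the lemma.

*Step 1: interpolating a resolvent.* For $y>1$ and positive nodes $w_1,\dots,w_n$, iterate the identity
$$
\frac1{y+z}=\frac1{y+w_l}+\frac{w_l-z}{y+w_l}\cdot\frac1{y+z}.
$$
This shows that the polynomial
$$
I_y(z)=\sum_{s=0}^{n-1}\frac1{y+w_{s+1}}\prod_{l\le s}\frac{w_l-z}{y+w_l}
$$
equals $1/(y+z)$ at every node. With $q_l=(1+w_l)/(y+w_l)\in(0,1)$, a telescoping sum gives
$$
\|I_y\|\le\frac1{y-1}\sum_{s=0}^{n-1}q_1\cdots q_s(1-q_{s+1})\le\frac1{y-1}.
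$$

For $x>1$, set $P_x(z)=zI_x(z)$, using the nodes $z_l$. For $0<x<1$, set $P_x(z)=x^{-1}I_{1/x}(1/z)$, using the nodes $1/z_l$. In both cases the exponents lie in $[1-n,n]$, and
$$
P_x(z_l)=\frac{z_l}{x+z_l},\qquad\|P_x\|\le\frac1{|x-1|}.
$$

*Step 2: fractional powers.* For $0<\theta<1$ and $z>0$, Euler's integral reads
$$
z^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty x^{\theta-1}\frac z{x+z}\,dx .
$$
Hence
$$
P=\frac{\cos\pi\alpha}{\pi}\int_0^\infty x^{-1/2}(x^\alpha-x^{-\alpha})P_x\,dx
$$
takes the values required in (1). Substituting $x=e^{2t}$ gives
$$
\|P\|\le\frac{2\cos\pi\alpha}{\pi}\int_{-\infty}^\infty\frac{\sinh2\alpha t}{\sinh t}\,dt=2\sin\pi\alpha\le\frac\pi h ,
$$
because the last integral equals $\pi\tan\pi\alpha$. ∎

### A.3 Localizing the Mismatch

Put $f=Ta$. Then
$$
\sum_jf_j=\sum_jf_j^2=T,\qquad a-p=\frac{f-f^2}{T}.
$$
The two kernels disagree wherever $f$ is away from $0$ and $1$.

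**Lemma A.3.** *Let $a$ be an $n$-buffer kernel with $T\ge5120n$. At least one of the following holds.*

*(a) The ramp $\varphi_i=(T/4-i)_+$ satisfies $\sum_i(f_i^2-f_i)\varphi_i\ge T^2/96$.*

*(b) There is $j>n$ such that $d=j-n$ and $H=|f_j|$ satisfy $H\notin(1/2,2)$ and $dH\ge T/64$. Moreover, with $\rho=d/(2560n)$, the numbers $f_i-f_i^2$ for $|i-j|<\rho$ have a common sign and*
$$
|f_i-f_j|\le H/4,\qquad |f_i-f_i^2|\ge\tfrac3{16}H\max(H,1).
$$

*Proof.* Let $M=\max_{i>n}(i-n)|f_i|$. The maximum exists because $f$ decays exponentially.

*Step 1: a small tail.* Suppose that $M\le T/8$. Then
$$
\sum_{i>T/8}f_i^2\le\frac{M^2}{\lfloor T/8\rfloor-n}\le\frac T4 ,
$$
so $\sum f_i^2\varphi_i\ge(T/8)(3T/4)$. Also $\sum\varphi_i^2\le T^2/16+T^3/192\le T^3/144$, and Cauchy–Schwarz gives $\sum f_i\varphi_i\le T^2/12$. Subtracting yields (a).

*Step 2: choosing the age.* Suppose that $M>T/8$, and let $j_*$ attain the maximum. If $|f_{j_*}|\notin(1/2,2)$, take $j=j_*$.

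Otherwise let $j'\ge j_*$ be the last index with $|f_{j'}|>1/2$. Then $d'=j'-n>M/2>T/16$. On $|i-j'|\le d'/2$ we have $|f_i|\le2M/d'<4$, so Lemma A.2 gives
$$
|f_{j'+1}-f_{j'}|\le80n/d'\le1/4 .
$$
Take $j=j'+1$, for which $1/4\le H\le1/2$. In both cases, $dH\ge M/8>T/64$.

*Step 3: a neighborhood of that age.* On $|i-j|\le d/2$ we have $|f_i|\le2M/d\le16H$. If $\rho>1$, Lemma A.2 with radius $d/4$ bounds each increment in $|i-j|<\rho$ by $640nH/d=H/(4\rho)$. Thus $|f_i-f_j|\le H/4$ on this interval. The same is trivially true if $\rho\le1$.

If $H\ge2$, then $|f_i|\ge3H/4>1$ and $|1-f_i|\ge H/4$. If $H\le1/2$, then $f_i$ has the sign of $f_j$, with $|f_i|\ge3H/4$ and $1-f_i\ge3/8$. Either case gives (b). ∎

**Proof of Theorem 3.2(1).** We claim that some $\varphi\in\mathcal U_1$ with $0\le\varphi\le T$ satisfies
$$
\Big|\sum_i(a_i-p_i)\varphi_i\Big|\ge\frac{cT}{n^2}. \tag{2}
$$
In case (a) of Lemma A.3, take the ramp. In case (b), take the tent
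$$
\varphi_i=\min(1,T/\rho)\,(\rho-|i-j|)_+ .
$$
Writing $\rho=r+\theta$ with $r$ an integer and $0\le\theta<1$, we have $\sum_i(\rho-|i-j|)_+=r^2+(2r+1)\theta\ge\rho^2$. Since $H\rho\ge cT/n$,
$$
\Big|\sum_i(f_i-f_i^2)\varphi_i\Big|
\ge\tfrac3{16}\,H\rho\,\max(H,1)\min(\rho,T)
\ge\tfrac3{16}\,H\rho\,\min(H\rho,T)\ge\frac{cT^2}{n^2}.
$$
Dividing by $T$ proves (2).

Lemma A.1 with $b=p$ and $\psi=\Lambda\varphi/2$ now gives $\Delta_{a,p}(\Lambda)\ge c\Lambda T/n^2$. Proposition 3.1 with $b=p$ gives $\Delta_{a,p}(\Lambda)\ge c(\Lambda T)^2$. Averaging the two bounds finishes the proof. ∎

## Appendix B Construction of the Optimal Memory

We smooth a sliding window over a fraction $1/n$ of its length. We then add an overshoot near its edge so that $f-f^2$ has total mass zero. This confines the mismatch essentially to the edge and gains the second factor of $n$.

**Proposition B.1.** *For $T\ge Cn$ there are $L\in[cT,CT]$ and an $n$-buffer kernel $a$ of effective size $T$ such that, with $J=\lfloor L\rfloor$,*
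$$
0\le a_j,\,p_j\le\frac CL\,e^{-j/(2L)},\qquad\sum_j|j-J|\,|a_j-p_j|\le\frac{CT}{n^2}. \tag{3}
$$
*If the last bound is relaxed to $CT/n$, the kernel can be taken nonincreasing.*

*Proof.* For $n\ge2$, let $N$ be the largest odd integer with $8N-6\le n$. For $n=1$, let $N=1$. In both cases $n/18\le N\le n$.

*Step 1: a smoothed window.* Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$, and set
$$
K(y)=\Big(\frac{\mathsf T_N(2y-1)}{2y-1}\Big)^4,\qquad
P(x)=\frac{\int_0^xK}{\int_0^1K},\qquad G(t)=P(2^{-t}).
$$
Since $N$ is odd, $P$ is a polynomial of degree $4N-3$ with no constant term. The function $G$ decreases from $1$ to $0$ on $[0,\infty)$, and $G(1)=1/2$ by symmetry.

For $|s|\le1$ we have $|\mathsf T_N(s)|=|\sin(N\arcsin s)|\le\min(1,N|s|)$. For $|s|\le1/N$ we also have $|\mathsf T_N(s)|\ge2N|s|/\pi$. Therefore $\int_0^1K\ge cN^3$ and
$$
0\le P'(x)\le CN(1+N|2x-1|)^{-4}\qquad(0\le x\le1).
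$$
Using $|2^{1-t}-1|\ge\frac12\min(|t-1|,1)$ and $\log2>1/2$, we obtain
$$
|G'(t)|\le\frac{CNe^{-t/2}}{(1+N|t-1|)^4},\qquad
\min\{G(t),1-G(t)\}\le\frac{Ce^{-t/2}}{(1+N|t-1|)^3}. \tag{4}
$$
The second bound follows from the first by integrating from $0$ if $t\le1$, and from infinity if $t>1$.

*Step 2: sampling.* Let $L\ge C_1N$ be real, where $C_1$ is a large absolute constant. Put $G_j=G(j/L)$ and $w_j=G_j(1-G_j)$. Then
$$
\sum_jw_j\le\frac{CL}N,\qquad\sum_j|j-J|\,w_j\le\frac{CL^2}{N^2},\qquad\sum_jw_j^2\ge\frac{cL}N. \tag{5}
$$
The first two bounds follow by summing (4). For the third, $|G'|\le CN$ gives $G\in[1/4,3/4]$ on $|t-1|\le c/N$. This interval contains at least $cL/N$ of the points $j/L$.

*Step 3: the overshoot.* For $\gamma\ge0$, let $f_j=G_j+\gamma w_j$, $S_1=\sum f_j$ and $S_2=\sum f_j^2$. We have
$$
f_j-f_j^2=w_j+\gamma w_j(1-2G_j)-\gamma^2w_j^2 .
$$
Thus $S_1-S_2$ is a strictly concave quadratic in $\gamma$ that is positive at $0$. It has a unique positive root $\gamma_*$, which depends continuously on $L$. At this root $\gamma_*^2\sum w_j^2\le(1+\gamma_*)\sum w_j$, so (5) gives $\gamma_*\le C$.

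For either choice $\gamma\in\{0,\gamma_*\}$,
$$
|f_j-f_j^2|\le Cw_j,\qquad0\le f_j\le Ce^{-j/(2L)},\qquad f_j\ge\tfrac12\ \text{ for }j\le L .
$$
Hence $S_1,S_2\in[L/4,CL]$. Set $a=f/S_1$, whose noise kernel is $p=f^2/S_2$. This gives the first part of (3).

The effective size $S_1^2/S_2$ is continuous in $L$ and lies in $[cL,CL]$. By the intermediate value theorem, it takes any prescribed value $T\ge Cn$.

*Step 4: the mismatch.* We have
$$
a-p=\frac{f-f^2}{S_1}-\frac{S_1-S_2}{S_1}\,p. \tag{6}
$$
By (5), the first term contributes at most $CL/N^2$ to the sum in (3). For $\gamma=\gamma_*$ the second term vanishes. For $\gamma=0$ it contributes at most $CL/N$, and $a$ is nonincreasing.

Finally, $f_j$ is a polynomial in $2^{-j/L}$ of degree at most $8N-6$, with no constant term. For $n\ge2$, it is therefore a linear combination of the EMA kernels with coefficients $2^{-l/L}$, $1\le l\le n$. For $n=1$, use $\gamma=0$ for both claims; then $P(x)=x$ and $a$ is a single EMA. ∎

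**Proof of Theorem 3.2(2).** Let $a=a^\star$ satisfy (3), and let $u\in\mathcal U_\Lambda$. Subtracting $u_J$, we may assume that $|u_j|\le\Lambda|j-J|$. If $\Lambda L\le1/8$, then $e^{2|u_j|}\le Ce^{j/(4L)}$. Taylor's formula and (3) give, for $b\in\{a,p\}$,
$$
\sum a_je^{u_j}=1+\sum a_ju_j+O(\Lambda^2L^2),\qquad
\sum b_je^{2u_j}=1+2\sum b_ju_j+O(\Lambda^2L^2).
$$
The linear terms are $O(\Lambda L)$, and all implied constants are absolute. For $\Lambda T\le c$, it follows that
$$
Q_{a,b}(u)-1=2\sum_j(a_j-b_j)u_j+O(\Lambda^2T^2). \tag{7}
$$
The sum vanishes for $b=a$. For $b=p$, its absolute value is at most $C\Lambda T/n^2$ by (3). ∎

**Remark B.2 (Negative coefficients).** The restriction on the eigenvalues of $\mathbf A$ cannot be dropped. For $n\ge2$, let $V$ be the Taylor polynomial of $\sqrt{1-y}$ of degree $n-2$, so that $|V(y)^2-1+y|\le C2^{-n}$ on $[0,1/2]$. For $L\ge C$ and $x_j=e^{-j/L}$, put
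$$
f_j=\frac{x_j^2}2+(-1)^j\frac{x_j}{\sqrt2}\,V\Big(\frac{x_j^2}2\Big).
$$
This uses $n$ buffers, all but one with a negative coefficient. The quantities $S_1$, $S_2$ and $T$ are comparable to $L$, and
$$
f_j-f_j^2=O(2^{-n})\,x_j^2+(-1)^jh(x_j),
$$
where $h(0)=0$ and $|h'|\le C$ on $[0,1]$.

Pairing consecutive terms gives $|S_1-S_2|\le C(1+2^{-n}L)$. For $u\in\mathcal U_\Lambda$ with $u_0=0$, it also gives $|\sum(f_j-f_j^2)u_j|\le C\Lambda L(1+2^{-n}L)$. The derivation of (7) used only the exponential bound on $|a_j|$ and $p_j$. Hence (6) and (7) yield
$$
\Delta_{a,p}(\Lambda)\le C\big(\Lambda+2^{-n}\Lambda T+(\Lambda T)^2\big)\qquad(\Lambda T\le c).
$$
The alternating part carries almost no signal. It adds noise at the ages needed to make the two memories agree on average.

## Appendix C Lag Coefficients and Observable Responses

### C.1 Proof of Theorem 3.3

For exponentially decaying kernels, testing with $\varphi_j=\min(j,M)$ and letting $M\to\infty$ gives $\ell(a)\ge\sum_jj(a_j-p_j)$.

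*Step 1: positive mixtures.* Draw $\beta,\beta'$ independently from the mixing weights. Set
$$
t=\frac{1+\beta}{1-\beta},\qquad t'=\frac{1+\beta'}{1-\beta'},\qquad y=\frac2{t+t'}\in(0,1].
$$
Summing geometric series gives $\mathbb Ey=\sum a_j^2=1/T$ and
$$
\sum_j(j+\tfrac12)a_j=\tfrac12\,\mathbb E\frac1y,\qquad
\sum_j(j+\tfrac12)a_j^2=\mathbb E\frac{tt'+1}{(t+t')^2}\le\frac{1+\mathbb Ey^2}4 .
$$
Moreover,
$$
\mathbb E\frac1y=T+T^2\,\mathbb E\frac{(y-1/T)^2}{y}\ge T+T^2\operatorname{Var}y .
$$
Combining these relations,
$$
\ell(a)\ge\frac{T^2-1}{4T}+\Big(\frac{T^2}2-\frac T4\Big)\operatorname{Var}y .
$$
The variance vanishes only for a single EMA. In that case, summation by parts gives
$$
\ell(a)=\sum_{j\ge1}(\beta^j-\beta^{2j})=\frac\beta{1-\beta^2}=\frac{T^2-1}{4T}.
$$

*Step 2: nonincreasing kernels.* The upper bound is in Proposition B.1. For the lower bound, apply Lemma A.3. Case (a) gives $\ell(a)\ge T/96$, so assume (b).

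Here $f\ge0$, and the indices with $f_i>1$ are $0,\dots,I-1$ for some $I\ge0$. Let $W=\sum_ii(f_i-f_i^2)$, so that $\ell(a)\ge W/T$. Since $\sum(f_i-f_i^2)=0$, any constant may be subtracted from the factor $i$.

If $H\ge2$, subtract $I$, which makes every term nonnegative. For $i\le j<I$ we have $f_i^2-f_i\ge H^2/2$. Hence $W\ge H^2d^2/4\ge cT^2$.

If $H\le1/2$, subtract $(I-1)/2$. The sequence $f_i-f_i^2$ is nondecreasing for $i<I$, so these terms have a nonnegative sum by Chebyshev's sum inequality. Thus $W\ge\frac12\sum_{i\ge I}i(f_i-f_i^2)$. The interval in (b) contains at least $\rho$ indices, all with $i\ge I$ and $i\ge d/2$. Since $d\ge dH\ge T/64$, we get $W\ge c\,dH\rho\ge cT^2/n$.

*Step 3: the remaining rows.* The third row follows from (2) and (3). Finally, $\ell(a)=0$ if and only if $a_j=Ta_j^2$ for all $j$, that is, $a_j\in\{0,1/T\}$. ∎

### C.2 Proofs of the Corollaries

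Decreasing $c$ in Theorem 3.2 if necessary, we may assume that $\mathcal E\le1$ and that both of its upper bounds are at most $1/2$.

**Proof of Corollary 4.1.** Let $q=\sum a_je^{u_j}/(\sum p_je^{2u_j})^{1/2}$, so that $q^2=Q_{a,p}(u)$. The momentum is Gaussian, and therefore
$$
\mathbb P_u(R_k>0)=\Phi(\mu\sqrt T\,q),
$$
where $\Phi$ is the standard normal distribution function. For every real $q$,
$$
|\Phi(q)-\Phi(1)|\ge c\min(1,|q^2-1|).
$$
Taking $\mu=T^{-1/2}$ and using Theorem 3.2(1) proves the lower bound.

For $a^\star$ we have $q>0$. Since $t\Phi'(t)\le1$ for $t>0$, every $y>0$ satisfies
$$
|\Phi(yq)-\Phi(y)|\le|\log q|\le\Delta_{a^\star,p^\star}(\Lambda)\le C\mathcal E .\qquad∎
$$

**Proof of Corollary 4.2.** Here $|g_{k-j}|=e^{u_j}$, so $D=D(u)$ is deterministic and does not depend on $\mu$. Thus
$$
\mathbb E_uR_k^2=\frac{\mu^2\big(\sum a_je^{u_j}\big)^2+(1-\mu^2)\,T^{-1}\sum p_je^{2u_j}}{D(u)^2}.
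$$
Write $r_\mu=\mathbb E_uR_k^2/\mathbb E_0R_k^2$. Then $r_\mu$ is a convex combination of $r_0$ and $r_1$, and $r_1/r_0=Q_{a,p}(u)$.

If $r_0$ and $r_1$ are both within $s\le1/2$ of $1$, then $|Q_{a,p}(u)-1|\le4s$. The supremum in the statement is therefore at least $\min\{1/2,\Delta_{a,p}(\Lambda)/4\}\ge c\,\mathcal E$.

For $R_k^\star$, we have $r_1=Q_{a^\star,a^\star}(u)$ and $r_0=r_1/Q_{a^\star,p^\star}(u)$. Both are within $C\mathcal E$ of $1$ by Theorem 3.2(2). ∎
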